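# FOUR KINDS OF POOLING FOR LEARNING FROM POINT CLOUDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We classify pooling operations by what their networks can uniformly approximate on point clouds of unbounded cardinality. A pooling here is any continuous, bounded, permutation-invariant rule on a finite-dimensional state space, such as $\mathbb R^m$, that fixes constant clouds and can be evaluated part by part. No monotonicity, smoothness or formula is assumed. We prove that exactly four classes of approximable functions occur: those of max pooling, of average pooling, of the two together, and of the geometric mean, which is strictly stronger than the other three. For targets that are stable under small displacements of the points, we compute the best error attainable by any pooling and show that max and average together already attain it.

## 1 INTRODUCTION

*PointNet* (Qi et al., 2017) and *Deep Sets* (Zaheer et al., 2017) embed each point of a cloud, pool the embeddings, and read out the result. Bueno & Hylton (2019; 2021) showed that the choice of pooling matters once cardinality is unbounded. Max pooling yields the functions that are uniformly continuous in the Hausdorff metric $d_H$, while averaging yields those that are uniformly continuous in the Wasserstein metric $d_W$. They asked what merging the two would achieve, whether other topologies support new networks, and what architectures designed from scratch could approximate.

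Many other poolings have been proposed or learned (Corso et al., 2020; Ong & Veličković, 2022; Kimura et al., 2024; Tokar & Sanner, 2026). Instead of analyzing one formula at a time, we treat all poolings that, like max and average, can be evaluated part by part and are unchanged when the whole cloud is duplicated. There are three main results.

1) Geometric-mean pooling uniformly approximates every network built from any such pooling (Theorems 3.5 and 3.7).

2) Every pooling has exactly the power of max, of average, of both together, or of the geometric mean. Its class is decided by which of these one-dimensional operations it contains (Theorem 3.7).

3) On stable targets, no pooling improves on the merged PointNet and DeepSets architecture, and the optimal error has an explicit formula (Theorem 4.1). For example, no pooling network approximates the median better than a constant does.

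Our axioms come from Kolmogorov (1930) and Nagumo (1930), who proved that a strictly increasing pooling on an interval is an average in suitable coordinates. Fodor & Marichal (1997) treated nondecreasing poolings on an interval. In higher dimensions, the closest results we know concern two extremes: cancellative means (Sigmon, 1970) and semilattices (Lawson, 1969). Lawson's theorem on small subsemilattices is essentially the case of our result in which the pooling ignores multiplicities. Here we need neither an order nor either extreme.

The proof starts from the algebraic decomposition of such operations into convex pieces (Stone, 1949; Romanowska & Smith, 1990). Dimension theory lets us put linear coordinates on whole neighborhoods. We then show that $[0,\infty]$-valued features recover the averages of these coordinates.

## 2 PRELIMINARIES

### 2.1 Poolings and Pooling Networks

Let $\mathcal F(X)$ be the set of nonempty finite multisets, or *clouds*, in $X$. We write $A\uplus B$ for union with multiplicity, $nA$ for $n$ copies of $A$, and $f(A)$ for the image multiset.

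A *state space* $(M,d)$ is a connected, locally path-connected, locally compact, separable metric space with finite covering dimension and more than one point. Examples include $\mathbb R^m$, cubes and connected manifolds.

**Definition.** A *pooling* on $M$ is a map $P:\mathcal F(M)\to M$ such that:

- **(P1)** $P(\{x_1,\dots,x_n\})$ is continuous on $M^n$ for each $n$;
- **(P2)** $P(n\{x\})=x$;
- **(P3)** $P(A\uplus B)=P\big(|A|\{P(A)\}\uplus B\big)$;
- **(P4)** $P(\mathcal F(X))$ has compact closure whenever $X$ is compact.

Axiom (P3) says that a part of the cloud matters only through its size and its pooled value. Axiom (P4) is automatic for compact $M$. No modulus of continuity uniform in $n$ is assumed.

By (P2) and (P3), $P(nA)=P(A)$. So for positive rationals $t_i$ summing to $1$, we may write $t_1x_1\oplus\dots\oplus t_kx_k$ for the pooled value of any cloud with these proportions. By (P3), nested combinations expand just as ordinary convex combinations do, although terms cannot be cancelled. We abbreviate $x*y=\frac12x\oplus\frac12y$. A map is *affine* if it preserves these combinations, where vector spaces carry the ordinary ones.

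A *block* is a compact subset of $M$ closed under $P$. For compact $X$, the closure of $P(\mathcal F(X))$ is a block containing $X$. Hence every compact set lies in the interior of a block.

Throughout, $\Omega$ is a compact metric space. A *$P$-network* is a function on $\mathcal F(\Omega)$ of the form
$$F(A)=\rho\big(P(\varphi_1(A)),\dots,P(\varphi_k(A))\big),$$
with continuous $\varphi_i:\Omega\to M$ and $\rho:M^k\to\mathbb R$. Let $\mathcal A_P(\Omega)$ be the uniform closure of these networks. A finite product of poolings is a pooling, so networks that mix several poolings are included.

The three *basic poolings* on $[0,1]$ are $\max$, the average $\operatorname{ave}$, and $\operatorname{geo}(A)=(\prod_{x\in A}x)^{1/|A|}$. For a set $\mathcal Q$ of basic poolings, $\mathcal A_{\mathcal Q}(\Omega)$ is the closure of the networks whose channels use members of $\mathcal Q$. We say that $P$ *contains* a basic pooling $Q$ if there is a continuous affine injection $([0,1],Q)\to(M,P)$.

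### 2.2 Metrics and Uniform Approximation

The lemmas of Section 2 are proved in the appendix.

Let $\mathcal Z(\Omega)$ be the space of pairs $(K,\mu)$, where $K\subseteq\Omega$ is compact and $\mu$ is a Borel probability measure supported in $K$. Give it the metric $d_{HW}=d_H+d_W$, with $d_H$ acting on $K$ and $d_W$ on $\mu$. A cloud determines such a pair through its support and its empirical measure. Let $\mathcal U_H$, $\mathcal U_W$ and $\mathcal U_{HW}$ be the spaces of functions on $\mathcal F(\Omega)$ that are uniformly continuous for the resulting pseudometrics.

**Lemma 2.1.** *The space $\mathcal Z(\Omega)$ is compact and clouds are dense in it. Moreover $\mathcal A_{\max}=\mathcal U_H$, $\mathcal A_{\rm ave}=\mathcal U_W$ and $\mathcal A_{\max,\rm ave}=\mathcal U_{HW}$. For $\Omega\subseteq\mathbb R^N$, these three closures are also obtained when features and readouts are one-hidden-layer networks with a continuous non-polynomial activation.*

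The first two identities are due to Bueno & Hylton, and the third follows by their method.

Call two nets of clouds $(A_\alpha)$ and $(B_\alpha)$ in $\Omega$ *$\mathcal Q$-equivalent* if $Q(f(A_\alpha))-Q(f(B_\alpha))\to0$ for all $Q\in\mathcal Q$ and all continuous $f:\Omega\to[0,1]$.

**Lemma 2.2.** *Let $F:\mathcal F(\Omega)\to\mathbb R$ be bounded.*

*(a) Suppose $\Phi:\mathcal F(\Omega)\to[0,1]^k$ and $\delta>0$ are such that $\|\Phi(A)-\Phi(B)\|_\infty<\delta$ implies $|F(A)-F(B)|\le\epsilon$. Then $\|F-\rho\circ\Phi\|_\infty\le\epsilon/2$ for some continuous $\rho$.*

*(b) $F\in\mathcal A_{\mathcal Q}(\Omega)$ iff $F(A_\alpha)-F(B_\alpha)\to0$ for all $\mathcal Q$-equivalent nets.*

### 2.3 Two Classical Tools

The first tool is a standard fact about barycentric algebras. The second is a stability principle in the spirit of Gleason & Palais (1957) and Lawson & Madison (1970).

**Lemma 2.3.** *If $ta\oplus(1-t)q=tb\oplus(1-t)q$ holds for one rational $t\in(0,1)$, then it holds for all of them.*

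**Lemma 2.4.** *Let $Z\subseteq Y$ be nonempty compact metric spaces of the same finite dimension. There are $z\in Z$ and $\delta>0$ with the following property. If a homotopy $H_s:Z\to Y$ starts at the inclusion and satisfies $d(H_s(y),y)<\delta$ for all $s,y$, then $z\in H_1(Z)$.*

## 3 MAIN RESULTS

### 3.1 Linear Coordinates

Fix a pooling $P$ and a block $L$. For $q\in L$ and rational $t\in(0,1)$, define
$$E_q^t=\{y\in L:\ q=ty\oplus(1-t)y'\text{ for some }y'\in L\},$$
$$E_q=\bigcup_tE_q^t,\qquad O_q=\bigcup_t\operatorname{int}_LE_q^t .$$
Thus $E_q$ consists of the possible ingredients of $q$. Expanding combinations shows that $E_q^t$ is a block containing $q$, that it grows as $t$ decreases, and that
$$x\in E_q^t\ \Longrightarrow\ E_x^s\subseteq E_q^{st}.\tag{1}$$

The next lemma is Stone's embedding argument.

**Lemma 3.1.** *There are a $\mathbb Q$-vector space $V_q$ and an affine map $\lambda_q:E_q\to V_q$ whose image spans $V_q$, such that $\lambda_q(q)=0$ and*
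$$\lambda_q(a)=\lambda_q(b)\iff a*q=b*q.$$

*Proof.* Write $a\sim b$ for $a*q=b*q$. This relation respects combinations because $y\mapsto y*q$ is affine.

It also allows cancellation in $E_q$. Suppose $sa\oplus(1-s)c\sim sb\oplus(1-s)c$ with $c\in E_q$. Then $\frac s2a\oplus(1-\frac s2)z=\frac s2b\oplus(1-\frac s2)z$, where $z\in E_q$ is a combination of $c$ and $q$. Write $q=tz\oplus(1-t)z'$. By Lemma 2.3 we may replace $a$ by $b$ in $a*q=\frac12a\oplus\frac t2z\oplus\frac{1-t}2z'$, so $a\sim b$.

In the $\mathbb Q$-vector space with basis $\{\delta_y:y\in E_q\}$, let $N$ consist of the vectors $r(\mu-\nu)$, where $r\ge0$ is rational and $\mu,\nu$ are probability vectors whose pooled values are $\sim$-related. This is a subspace. Put $\lambda_q(y)=\delta_y-\delta_q+N$, and let $V_q$ be the span of its image. The map $\lambda_q$ is affine and constant on $\sim$-classes. Conversely, if $\delta_a-\delta_b=r(\mu-\nu)\in N$, then $(\delta_a+r\nu)/(1+r)=(\delta_b+r\mu)/(1+r)$, and cancellation gives $a\sim b$. $\square$

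Let $D_q=\lambda_q(E_q)$. The formula $\Theta_q(\lambda_q(y))=y*q$ defines an affine injection $\Theta_q:D_q\to L$.

The set $C_q=\lambda_q(E_q^{1/2})$ is symmetric and closed under rational convex combinations. Give it the topology that makes $\Theta_q|_{C_q}$ a homeomorphism onto the compact set $E_q^{1/2}*q$. Rational convex combinations are then continuous on $C_q$. Moreover,
$$y\mapsto t\lambda_q(y)\ \text{ maps }E_q^t\text{ continuously into }C_q.\tag{2}$$
Membership is clear for $t\ge\frac12$. For $t<\frac12$ and $q=ty\oplus(1-t)y'$, we have $y'\in E_q^{1/2}$ and $t\lambda_q(y)=-(1-t)\lambda_q(y')\in C_q$. Continuity follows from $\Theta_q(t\lambda_q(y))=(ty\oplus(1-t)q)*q$. In particular $V_q=\bigcup_nnC_q$.

These coordinates are useful only if their domains contain open sets. The next lemma obtains this from finite dimensionality.

**Lemma 3.2** (Neighborhood Lemma). *If $x$ lies in the interior of $L$, there are points $q\in L$ arbitrarily close to $x$ with $x\in O_q$. Whenever $x\in O_q$, we have $E_x\subseteq O_q$.*

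*Proof.* The set $N=L*x$ is a block containing $x$. By Lemma 2.3, $v\mapsto v*x$ is injective on $N$. Let $N_\eta$ be the closed $\eta$-ball about $x$ in $N$. Its dimension is a nonnegative integer that is monotone in $\eta$, so it is constant on some interval $(0,\epsilon_0]$.

Given $\epsilon\le\epsilon_0$, put $Y=N_\epsilon$ and choose $\eta\le\epsilon$ with $N_\eta*N_\eta\subseteq Y$. Then $Z=N_\eta*x\subseteq Y$ is homeomorphic to $N_\eta$, so $\dim Z=\dim Y$. Let $q\in Z$ and $\delta$ be given by Lemma 2.4. Note that $d(q,x)\le\epsilon$.

Choose a path-connected neighborhood $W\subseteq L$ of $x$ such that $u*x\in N_\eta$ and $d(v*(u*x),v*x)<\delta$ for all $u\in W$ and $v\in N_\eta$. For $u\in W$, take a path $\gamma$ in $W$ from $x$ to $u$ and set
$$H_s(v*x)=v*(\gamma(s)*x),\qquad v\in N_\eta .$$
Lemma 2.4 gives $q=v*(u*x)$ for some $v$. Hence $W\subseteq E_q^{1/4}$, and $x\in O_q$.

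For the second claim, let $x=sy\oplus(1-s)y'$ lie in $\operatorname{int}_LE_q^t$. For $\tilde y\in L$ near $y$, the point $s\tilde y\oplus(1-s)y'$ still lies in $E_q^t$. So $\tilde y\in E_q^{st}$ by (1). $\square$

So far the scalars are only rational, and the obstruction to real scalars is a compact group. Call a compact set $G\subseteq M$ a *pooled group* if it carries a $\mathbb Q$-vector space structure that makes it a topological group on which $P$ is the arithmetic mean.

Consider $G_q=\bigcap_nC_q/n$, which is a compact $\mathbb Q$-subspace of $V_q$. Halving is a continuous bijection of $G_q$, so doubling is continuous. Addition is therefore continuous, and so is negation, since its graph is closed. Thus $\Theta_q(G_q)$ is a pooled group.

**Lemma 3.3.** *Every pooled group is a single point. In particular $G_q=\{0\}$.*

*Proof.* Suppose $G$ is a nontrivial pooled group with zero element $x$, and choose the block $L$ to contain $G$ in its interior. We have $G\subseteq E_x$ because $g*(-g)=x$. The map $g\mapsto g*x$ is nonconstant on $G$. By Lemma 3.2 we can therefore choose $q$ such that $G\subseteq O_q$ and $g\mapsto g*q$ is nonconstant on $G$.

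A compact divisible abelian group is connected. So $G$ has a connected open neighborhood $U$ in $M$ that, by compactness of $G$, can be taken inside a single $E_q^t$. By (2),
$$k(u)=\tfrac12\big(t\lambda_q(u)-t\lambda_q(x)\big)$$
is a continuous map $U\to C_q$. On $G$ it is affine, nonconstant and zero at $x$, so it is a nonzero linear map. Since $k(g)=k(ng)/n$, we have $k(G)\subseteq G_q$.

Choose a continuous character $\chi:G_q\to\mathbb R/\mathbb Z$ that is nonzero on $k(G)$. Extend it continuously to a neighborhood of $G_q$ in $C_q$. This neighborhood contains some $C_q/n$. Then $w(u)=\chi(k(u)/n)$ is continuous on $U$ and restricts to a nonzero character of $G$.

We now use an argument of Eckmann (1954). Let $\ell$ be a loop in $C_q/n$ based at $c$. The map $(s,s')\mapsto(\ell(s)+\ell(s'))/2$ on the unit square shows that $\ell$ is homotopic to two traversals of the loop $(\ell+c)/2$. By iteration, the winding number of $\chi\circ\ell$ is divisible by every power of $2$, so it is zero.

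Since $U$ is connected and locally path-connected, $w$ lifts to a continuous $\theta:U\to\mathbb R$ with $\theta(x)=0$. The function $\theta(g+g')-\theta(g)-\theta(g')$ is integer-valued on the connected set $G\times G$, so it vanishes. Thus $\theta|_G$ is bounded and additive, hence zero. This contradicts $w|_G\ne0$. $\square$

**Proposition 3.4.** *The space $V_q$ has the structure of a real normed space of dimension at most $\dim M$. Define $g_q=\|\lambda_q\|$ on $E_q$ and $g_q=\infty$ on $L\setminus E_q$. Then:*

*(a) $g_q\le1/t$ on $E_q^t$, and $\{g_q\le R\}\subseteq E_q^{1/(4R)}$ for every integer $R\ge2$.*

*(b) For $R<\infty$, the set $\{g_q\le R\}$ is compact and $\lambda_q$ is continuous on it. Hence $g_q$ is lower semicontinuous on $L$, and $\lambda_q$ is continuous on $O_q$.*

*(c) $D_q$ is closed and convex and contains the unit ball, and $\Theta_q$ is continuous on $D_q$.*

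*Proof.* Write $C=C_q$. By Lemma 3.3, $\|v\|=\inf\{t\in\mathbb Q_{>0}:v\in tC\}$ is a norm over $\mathbb Q$.

Let $(v_i)$ be a norm-Cauchy sequence in $C$, and let $v$ be a cluster point for the compact topology of $C$. For each $n$ we have $(v_j-v_i)/2\in C/n$ when $i,j$ are large. Since $C/n$ is compact, $(v-v_i)/2\in C/n$ for large $i$. So $v_i\to v$ in norm. This shows that $C$ is norm-complete. It also shows that the cluster point is unique, so norm convergence in $C$ implies convergence in the compact topology.

Every Cauchy sequence in $V_q$ lies in a multiple of $C$, so $V_q$ is complete. Scalar multiplication then extends by continuity to $\mathbb R$, making $V_q$ a Banach space with closed unit ball $C$. The map $\Theta_q$ embeds the unit ball of every finite-dimensional subspace into $M$. Hence $\dim V_q\le\dim M$. So $C$ is norm-compact, and its two topologies agree. By (2), $\lambda_q$ is continuous on $E_q^t$ and bounded there by $1/t$.

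Suppose $g_q(y)\le R$ with $R\ge2$ an integer. Then $y_1=\frac1Ry\oplus(1-\frac1R)q$ has $\lambda_q(y_1)\in C$. Choose $y'\in E_q^{1/2}$ with $\lambda_q(y')=-\lambda_q(y_1)$. Lemma 3.1 gives $(y_1*y')*q=q$, so $y\in E_q^{1/(4R)}$. This proves (a).

Each set $\{g_q\le R\}$ is now a closed subset of some $E_q^t$, which proves (b). Its image under $\lambda_q$ is the part of $D_q$ in the closed ball of radius $R$. That part is therefore compact, and $\lambda_q$ is a quotient map onto it. Since $\Theta_q\circ\lambda_q$ is continuous, (c) follows. $\square$

### 3.2 Universality of the Geometric Mean

**Theorem 3.5.** *Let $X\subseteq M$ be compact, and let $L$ be a block whose interior contains the closure of $P(\mathcal F(X))$. For nets $(A_\alpha),(B_\alpha)$ in $\mathcal F(X)$, we have $d(P(A_\alpha),P(B_\alpha))\to0$ in each of these cases:*

*(i) the nets are $\operatorname{geo}$-equivalent;*

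*(ii) they are $\{\max,\operatorname{ave}\}$-equivalent, and $D_q$ is bounded for all $q\in L$;*

*(iii) they are $\max$-equivalent, and $V_q=\{0\}$ for all $q\in L$.*

*Proof.* By compactness it suffices to treat subnets along which $P(A_\alpha)\to a$, $P(B_\alpha)\to b$, and all the numbers $Q(f(A_\alpha))$ converge, for $Q$ basic and $f:X\to[0,1]$ continuous. We must show that $a=b$. We claim that
$$a*q=b*q\quad\text{whenever }a\in O_q.\tag{3}$$
Given (3), Lemma 3.2 lets us send $q\to a$ to obtain $a=a*b$. Exchanging the two nets gives $b=a*b$, which finishes the proof.

Fix $q$ with $a\in O_q$. To prove (3), it is enough to establish the following.

$(\dagger)$ *Eventually all points of $A_\alpha$ and $B_\alpha$ lie in $E_q$, and the averages of $\lambda_q$ over the two clouds converge to the same vector.*

Indeed, these averages equal $\lambda_q(P(A_\alpha))$ and $\lambda_q(P(B_\alpha))$. Proposition 3.4(b) then gives $a,b\in E_q$ and $\lambda_q(a)=\lambda_q(b)$, which is (3).

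Apply Lemma 3.2 again to choose $p\in O_q$ with $a\in O_p$. Then $E_p\subseteq O_q$, and for some $t$ we eventually have $P(A_\alpha)\in E_p^t$. By (1), every nonempty submultiset $A'$ of $A_\alpha$ satisfies
$$P(A')\in E_p^{\,t|A'|/|A_\alpha|}.\tag{4}$$
In particular, every point of $A_\alpha$ lies in $E_p$.

*Case (i).* By (4) and Proposition 3.4(a), $\|\sum_{y\in A'}\lambda_p(y)\|\le|A_\alpha|/t$ for every such $A'$. Fix a basis of $V_p$, and split $A_\alpha$ according to the sign of each coordinate in turn. This shows that the average of $g_p$ over $A_\alpha$ is eventually bounded by a constant.

Choose $t'$ with $p\in E_q^{t'}$. If $g_p(y)\le R$ for an integer $R\ge2$, then $y\in E_q^{t'/(4R)}$ by Proposition 3.4(a) and (1). Hence $g_q(y)\le4R/t'$. Define $h=g_q$ on $O_q$ and $h=\infty$ on $L\setminus O_q$. Since $E_p\subseteq O_q$, we obtain
$$h\le\frac4{t'}(g_p+2)\quad\text{on }L.$$
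The left side is upper semicontinuous and the right side is lower semicontinuous. Hahn's insertion theorem says that on a metric space a continuous function fits between any such pair (Engelking, 1989). Applying it in $[0,\infty]\cong[0,1]$ gives a continuous $\psi:L\to[0,\infty]$ with
$$h\le\psi\le\frac4{t'}(g_p+2).$$

For every continuous $\xi:L\to[0,\infty]$, the geometric mean of $e^{-\xi}$ over a cloud $A$ is $\exp(-\operatorname{ave}\xi(A))$. So the averages of $\xi$ over $A_\alpha$ and $B_\alpha$ have a common limit $\Lambda(\xi)\in[0,\infty]$. The bound on $g_p$ gives $\Lambda(\psi)<\infty$. Therefore both clouds eventually lie in $\{\psi<\infty\}\subseteq O_q$.

Let $\ell$ be a linear functional on $V_q$ of norm at most $1$. Define $\psi_\ell=2\psi+\ell\circ\lambda_q$ where $\psi<\infty$, and $\psi_\ell=\infty$ elsewhere. This function is continuous on the open set $\{\psi<\infty\}$ and satisfies $\psi\le\psi_\ell\le3\psi$, so it is continuous on $L$. The averages of $\ell\circ\lambda_q$ over both clouds thus converge to the finite number $\Lambda(\psi_\ell)-2\Lambda(\psi)$. This proves $(\dagger)$.

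*Cases (ii) and (iii).* Here $D_p$ is bounded, so $E_p$ is compact. Choose a continuous $f:L\to[0,1]$ equal to $0$ on $E_p$ and to $1$ outside $O_q$. Eventually $\max f(A_\alpha)=0$, so both clouds eventually lie in the compact set $\{f\le\frac12\}\subseteq O_q$. In case (iii) this proves $(\dagger)$. In case (ii), extend each coordinate of $\lambda_q$ from that compact set to $L$ by Tietze's theorem, rescale it into $[0,1]$, and apply $\operatorname{ave}$-equivalence. $\square$

### 3.3 The Classification

We next show that $P$ contains each basic pooling that is needed to approximate it.

**Lemma 3.6.** *(a) If $V_q\neq\{0\}$ for some block and some $q$ in it, then $P$ contains $\operatorname{ave}$.*

*(b) If some $D_q$ is unbounded, then $P$ contains $\operatorname{geo}$.*

*(c) If $P$ does not contain $\operatorname{geo}$, then for each compact $X\subseteq M$ it extends to a continuous map $\bar P:\mathcal Z(X)\to M$. If $P$ does not contain $\max$ either, then $\bar P(K,\mu)$ depends only on $\mu$.*

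*Proof.* (a) Restrict $\Theta_q$ to a segment in the unit ball.

(b) An unbounded closed convex set containing $0$ in a finite-dimensional space contains a ray $\{sv:s\ge0\}$. The map $c(s)=\Theta_q(sv)$ is a continuous affine injection of $[0,\infty)$ into $L$. We show that it has a limit at infinity.

Let $a$ and $b$ be cluster values at infinity. Choose rationals $s_n,s_n'\to\infty$ with $c(s_n)\to a$, $c(s_n')\to b$ and $s_n'/s_n\to0$. Put $t_n=(1+s_n'/s_n)/2$. For large $n$,
$$c(s_n)*c(s_n')=t_nc(s_n)\oplus(1-t_n)c(0).$$
Changing $t_n$ to $\frac12$ on the right gives a $\operatorname{geo}$-equivalent sequence of clouds, because $(t,y,z)\mapsto y^tz^{1-t}$ is uniformly continuous on $[\frac14,\frac34]\times[0,1]^2$. Theorem 3.5(i) yields $a*b=a*c(0)$. Taking $b=a$ gives $a*c(0)=a$. Thus $a*b=a$ for all cluster values, and by symmetry $a=b$.

So $c$ extends continuously to $[0,\infty]$, and by continuity it still preserves averages. The extension is injective. Indeed, if $c(\infty)=c(s)$ with $s$ finite, then
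$$c(s)=c(\infty)=c(\infty)*c(s+2)=c(s)*c(s+2)=c(s+1),$$
which is false. Hence $u\mapsto c(-\log u)$ embeds $\operatorname{geo}$.

(c) By (b) and Theorem 3.5(ii), $P$ is $d_{HW}$-uniformly continuous on $\mathcal F(X)$. Its values lie in a compact set, so it extends to $\mathcal Z(X)$. The extensions for different $X$ agree. Approximating by clouds of equal size gives
$$P\big(\{\bar P(K_1,\mu),\dots,\bar P(K_n,\mu)\}\big)=\bar P(K_1\cup\dots\cup K_n,\mu).$$

Fix $(K,\mu)$ and a path $\gamma$ from a point of $K$ to an arbitrary $y\in M$. Then $c(s)=\bar P(K\cup\gamma([0,s]),\mu)$ is a continuous affine map from $([0,1],\max)$. Its fibers are intervals: if $s<u<s'$ and $c(s)=c(s')$, then $c(u)=c(s)*c(u)=c(s')*c(u)=c(s')$. If $c$ were nonconstant, collapsing its fibers would leave an ordered arc, and $P$ would contain $\max$.

So when $P$ does not contain $\max$, we have $\bar P(K,\mu)=\bar P(K\cup\gamma([0,1]),\mu)$. The same argument applies to $K\cup\{y\}$ with the same path, giving $\bar P(K\cup\{y\},\mu)=\bar P(K,\mu)$. Adding a dense sequence of points of $X$ and passing to the limit shows that $\bar P(K,\mu)=\bar P(X,\mu)$. $\square$

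**Theorem 3.7** (Classification of Poolings). *Every pooling $P$ falls under exactly one row of the following table, and the stated identity holds for every compact metric space $\Omega$.*

| Basic poolings contained in $P$ | $\mathcal A_P(\Omega)$ |
|---|---|
| $\max$ only | $\mathcal U_H$ |
| $\operatorname{ave}$ only | $\mathcal U_W$ |
| $\max$ and $\operatorname{ave}$, but not $\operatorname{geo}$ | $\mathcal U_{HW}$ |
| $\operatorname{geo}$, and possibly others | $\mathcal A_{\rm geo}$ |

*All four spaces lie in $\mathcal A_{\rm geo}$. They are distinct whenever $\Omega$ is infinite.*

*Proof.* Suppose $P$ contains no basic pooling. By Lemma 3.6(a) and Theorem 3.5(iii), $P(A)$ depends only on the support of $A$. By Lemma 3.6(c), $x*y=P(\{x\}\uplus n\{y\})\to y$. So $x*y=y$ for all $x,y$, and symmetry forces $M$ to be a point. Hence one of the rows applies.

Let $\mathcal Q$ be $\{\max\}$, $\{\operatorname{ave}\}$, $\{\max,\operatorname{ave}\}$ or $\{\operatorname{geo}\}$, according to the row. Theorem 3.5 and Lemma 3.6 show that $d(P(A_\alpha),P(B_\alpha))\to0$ for $\mathcal Q$-equivalent nets in any compact subset of $M$. Continuous feature maps preserve $\mathcal Q$-equivalence, and readouts are uniformly continuous on compact sets. Lemma 2.2(b) therefore gives $\mathcal A_P\subseteq\mathcal A_{\mathcal Q}$. The same argument with Theorem 3.5(i) gives $\mathcal A_P\subseteq\mathcal A_{\rm geo}$ for every $P$, including the product of $\max$ and $\operatorname{ave}$.

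Conversely, let $j$ embed $Q\in\mathcal Q$ into $P$, and extend $j^{-1}$ to a continuous map $r:M\to[0,1]$. Then $Q(f(A))=r(P(j(f(A))))$, so $\mathcal A_{\mathcal Q}\subseteq\mathcal A_P$. Lemma 2.1 identifies the first three spaces.

Finally, let $\Omega$ be infinite. Choose $z_n\to z$ with $z_n\ne z$, and a point $y\neq z$. Put $f=\min\{1,d(\cdot,z)/d(y,z)\}$. The clouds $\{y\}\uplus n\{z\}$ have constant support and converge to $\{z\}$ in $d_W$. So $A\mapsto\operatorname{ave}f(A)$ is not in $\mathcal U_H$, and $A\mapsto\max f(A)$ is not in $\mathcal U_W$.

Now choose integers $N_n\ge2$ with $f(z_n)^{1/N_n}\to1$. The clouds $\{z\}\uplus(N_n-1)\{y\}$ and $\{z_n\}\uplus(N_n-1)\{y\}$ have $d_{HW}$-distance tending to $0$. The geometric mean of $f$ is $0$ on the first and tends to $1$ on the second. Thus $\mathcal A_{\rm geo}\ne\mathcal U_{HW}$. $\square$

## 4 LIMITATIONS OF ALL POOLING NETWORKS

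The geometric mean owes its extra power to its sensitivity to tiny displacements. We now show that this power gives no advantage on targets that lack such sensitivity.

Call $F:\mathcal F(\Omega)\to\mathbb R$ *stable* if for every $\epsilon>0$ there is $\eta>0$ such that moving each point of any cloud by at most $\eta$ changes $F$ by at most $\epsilon$. Define
$$\operatorname{osc}(F)=\lim_{\delta\to0}\ \sup\{|F(A)-F(B)|:d_{HW}(A,B)<\delta\}.$$

**Theorem 4.1.** *If $F$ is bounded and stable, then*
$$\inf_N\|F-N\|_\infty=\tfrac12\operatorname{osc}(F),$$
*where $N$ ranges over all networks built from all poolings on all state spaces. The infimum is unchanged if $N$ uses only $\max$ and $\operatorname{ave}$.*

*Proof.* For the upper bound, fix $\epsilon>0$. Choose $\delta$ such that $d_{HW}(A,B)<\delta$ implies $|F(A)-F(B)|\le\operatorname{osc}(F)+\epsilon$. The pairs in $\mathcal Z(\Omega)$ at distance at least $\delta$ form a compact set. So finitely many max and average channels separate all of them by a positive margin. Lemma 2.2(a) gives a network with error at most $(\operatorname{osc}(F)+\epsilon)/2$.

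For the lower bound, choose clouds $A_n,B_n$ converging to a common $(K,\mu)$ with $|F(A_n)-F(B_n)|\to\operatorname{osc}(F)$. Fix $\epsilon$, and take $\eta$ from the definition of stability. Choose a finite ordered set $S\subseteq K$ whose open $\eta/2$-balls cover $K$. Choose $0<r<\eta/2<R<\eta$ so that the balls $B(z,r)$, $z\in S$, are disjoint and all spheres of radius $r$ or $R$ about points of $S$ are $\mu$-null.

On $\bigcup_{z\in S}B(z,R)$, define $\sigma(y)=z$ if $y\in B(z,r)$. Otherwise let $\sigma(y)$ be the first $z$ with $y\in B(z,R)$. For large $n$, the clouds $\sigma(A_n)$ and $\sigma(B_n)$ are defined and both have support exactly $S$. By the portmanteau theorem, their proportions converge to the same limits.

These two sequences are $\operatorname{geo}$-equivalent. If a feature $f$ vanishes somewhere on $S$, both geometric means are zero, and otherwise they have the same limit. Every network $N$ lies in $\mathcal A_{\rm geo}$ by Theorem 3.7, so $N(\sigma(A_n))-N(\sigma(B_n))\to0$. Since $\sigma$ moves points by less than $\eta$, we get $2\|F-N\|_\infty\ge\operatorname{osc}(F)-2\epsilon$. $\square$

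**Corollary 4.2.** *On $\Omega=[0,1]$, every pooling network has uniform error at least $\frac12$ for the median. The constant $\frac12$ attains this error.*

*Proof.* The median is stable, with $\eta=\epsilon$. The clouds $(n+1)\{0\}\uplus n\{1\}$ and $n\{0\}\uplus(n+1)\{1\}$ show that its oscillation is $1$. $\square$

Without the geometric mean, depth and attention do not lead outside $\mathcal U_{HW}$ either. Starting from $h_0(x,A)=x$, consider layers with Euclidean outputs
$$h_{j+1}(x,A)=\rho_j\Big(h_j(x,A),\ P_j\big(\{\varphi_j(h_j(x,A),h_j(y,A)):y\in A\}\big)\Big),$$
where $\rho_j$ and $\varphi_j$ are continuous. Softmax self-attention has this form, since it is a ratio of two averages.

**Corollary 4.3.** *Suppose a model consists of finitely many such layers followed by a pooling network, and none of its poolings contains $\operatorname{geo}$. Then it is uniformly approximable by networks with a single stage of max and average pooling.*

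*Proof.* Suppose $h_j$ extends continuously to $\Omega\times\mathcal Z(\Omega)$, and write $\zeta=(K,\mu)$. The map $u=\varphi_j(h_j(x,\zeta),h_j(\cdot,\zeta))$ depends continuously on $(x,\zeta)$ in the uniform metric and takes values in a fixed compact set. Hence $(u(K),u_\#\mu)$ is continuous in $(x,\zeta)$, where $u_\#\mu$ is the pushforward measure. By Lemma 3.6(c), $h_{j+1}$ also extends continuously. The same argument covers the final pooling, and Lemma 2.1 applies. $\square$

## 5 EXAMPLES

**Known poolings.** Positive-exponent power means on $[0,1]$ are averages in other coordinates. So are log-mean-exp and quasi-arithmetic means generated by a homeomorphism of $\mathbb R^m$. All of them have class $\mathcal U_W$. Negative-exponent power means on $[0,1]$, including the harmonic mean, are averages on $[0,\infty]$ in other coordinates, so they have class $\mathcal A_{\rm geo}$.

**Local connectedness is needed.** Let $M=\operatorname{Hom}(\mathbb Q,\mathbb R/\mathbb Z)$, a compact connected one-dimensional solenoid. Its arithmetic mean $P$ satisfies (P1)–(P4). The values $x(2^{-k})=(-1)^k/3$ define a character of $\mathbb Z[\frac12]$, which extends to some $x\in M$. Let $A_n=\{x\}\uplus(n-1)\{0\}$. Every member of $\mathcal A_{\rm geo}(M)$ converges along $A_n$. But the character $P(A_n)$ takes the value $x(1/n)$ at $1$, so it does not converge.

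**Finite dimension is needed.** Roberts (1977) constructed a compact convex set $M$ in a metric linear space that has no extreme points. It is connected and locally path-connected, and its arithmetic mean $P$ satisfies (P1)–(P4). Clouds whose supports shrink to $x$ are $\operatorname{geo}$-equivalent to the constant sequence $\{x\}$. So $\mathcal A_P(M)\subseteq\mathcal A_{\rm geo}(M)$ would force their means to converge to $x$, giving each point a basis of convex neighborhoods. Such a compact convex set embeds affinely in a locally convex space (Lawson, 1976). This contradicts the Krein–Milman theorem.

## 6 CONCLUSIONS AND FUTURE WORK

Within (P1)–(P4), the questions of Bueno & Hylton now have complete answers. Merging max and average gives $\mathcal U_{HW}$. Exactly one further class exists, that of the geometric mean, and it gives no advantage on stable targets. On such targets, the case for a new pooling must rest on efficiency or ease of training.

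The results are qualitative and give no bound on width. The geometric-mean class also uses arbitrary continuous features. Their rates of vanishing matter, so the usual replacement of features by neural approximations is not justified there. Finally, unnormalized sums and top-$k$ pooling change when a cloud is duplicated, so they fall outside our axioms. It remains open whether continuous commutative monoids, the setting of Ong & Veličković (2022), admit a similar classification.

## A APPENDIX

*Proof of Lemma 2.1.* The nonempty compact subsets of $\Omega$ and the probability measures on $\Omega$ form compact spaces under $d_H$ and $d_W$. Inside their product, $\mathcal Z(\Omega)$ is defined by the closed condition $\int d(x,K)\,d\mu(x)=0$. To approximate $(K,\mu)$, approximate $\mu$ by a cloud in $K$, repeat that cloud many times, and add a fine finite net of $K$.

For continuous $f$, the functions $K\mapsto\max_Kf$ are continuous and separate compact sets. The functions $\mu\mapsto\int f\,d\mu$ are continuous and separate measures. By Stone–Weierstrass, each of the three network classes is dense in the continuous functions on the corresponding compact completion. Those functions restrict to exactly the uniformly continuous functions on clouds.

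Changing $f$ uniformly by $\epsilon$ changes its maxima and averages by at most $\epsilon$. The last claim now follows because one-hidden-layer networks with a continuous non-polynomial activation are uniformly dense on compact subsets of Euclidean space (Leshno et al., 1993). $\square$

*Proof of Lemma 2.2.* (a) Take a partition of unity $(\beta_i)$ subordinate to a finite open cover $(U_i)$ of $[0,1]^k$ by sets of diameter less than $\delta$. On $\Phi^{-1}(U_i)$, the function $F$ is within $\epsilon/2$ of some constant $c_i$. Set $\rho=\sum_ic_i\beta_i$.

(b) The condition is necessary because readouts on cubes are uniformly continuous and the condition survives uniform limits. Conversely, suppose $F\notin\mathcal A_{\mathcal Q}$. By (a), there is $\epsilon>0$ with the following property. For every finite set of channels and every $\delta>0$, some pair of clouds agrees within $\delta$ on those channels while its $F$-values differ by more than $\epsilon$. Indexing these pairs by the channel set and $\delta$ gives $\mathcal Q$-equivalent nets that violate the condition. $\square$

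*Proof of Lemma 2.3.* Write $t=k/(k+l)$ with $k,l$ positive integers. By (P3), in any cloud containing $k\{a\}\uplus l\{q\}$ we may replace those $k$ copies of $a$ by copies of $b$. For any rational $s\in(0,1)$, represent $sa\oplus(1-s)q$ by a cloud with a multiple of $k$ copies of $a$ and at least $l$ copies of $q$. Then replace the copies of $a$ in batches of $k$. $\square$

*Proof of Lemma 2.4.* We use integral Čech cohomology of compact pairs, which satisfies continuity and strong excision (Spanier, 1966). By Aleksandrov's theorem, the dimension of a finite-dimensional compact metric space $T$ is the largest $r$ such that $\check H^r(T,B)\ne0$ for some closed $B\subseteq T$ (Hurewicz & Wallman, 1941).

Let $r=\dim Z=\dim Y$, and choose $0\ne\alpha\in\check H^r(Z,B)$. By continuity and Zorn's lemma, there is a minimal closed set $A$ with $B\subseteq A\subseteq Z$ and $\alpha|_{(A,B)}\ne0$. Choose $z\in A\setminus B$. Put $\delta=d(z,B)$, or $\delta=1$ if $B$ is empty.

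Suppose $H$ is as in the statement but $z\notin H_1(Z)$. The compact set $H_1(Z)\cup\bigcup_sH_s(B)$ misses $z$. So it lies in $Y'=Y\setminus O$ for some open neighborhood $O$ of $z$.

By minimality, $\alpha$ vanishes on $(A\cap Y',B)$. Hence $\alpha|_{(A,B)}$ comes from
$$\check H^r(A,A\cap Y')\cong\check H^r(A\cup Y',Y').$$
Since $\check H^{r+1}(Y,A\cup Y')=0$, it also comes from $\check H^r(Y,Y')$. So the inclusion $(A,B)\to(Y,Y')$ induces a nonzero map on $\check H^r$. But $H$ is a homotopy of pairs from this inclusion to a map with image in $Y'$, and such a map induces zero. This is a contradiction. $\square$
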